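\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{stmaryrd}

\title{Higher-Order E-matching Is Decidable Modulo Lattices and Undecidable Modulo Semilattices}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-Order E-matching}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Equational logic and rewriting}
\keywords{E-unification, higher-order matching, second-order abstract syntax}

\newcommand{\meq}{\stackrel{?}{=}}
\newcommand{\mv}[1]{\text{\normalfont\textsc{#1}}}
\newcommand{\con}[1]{\mathsf{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\To}{\Rightarrow}
\newcommand{\defemph}[1]{\emph{\textbf{#1}}}

\begin{document}
\maketitle

\begin{abstract}
Higher-order $E$-matching asks to solve equations between $\lambda$-terms, with unknowns on one side only, modulo $\beta\eta$-equivalence and further axioms. We study it for the simply-typed $\lambda$-calculus with one base type, a first-order theory on that type, and uninterpreted symbols of arbitrary types. We show that matching is decidable at all orders modulo lattices and modulo distributive lattices, undecidable at order five modulo semilattices, and undecidable at order two modulo groups or Boolean algebras. These results come from a classification. Suppose that a consistent theory has a cube term, or is idempotent and has a Taylor term. Then matching can be decidable only if the theory has a near-unanimity term and no \emph{equality test}. For the theory of a finite algebra, these two conditions are also sufficient. We also prove that second-order unification with a unary and a binary free operator is undecidable modulo every consistent first-order theory.
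\end{abstract}

\section{Introduction}

Matching is the case of unification in which one side of each equation is known. Consider the following equation for $\mv{m}$, where $\wedge$ and $\vee$ obey the lattice axioms and $g,a,b$ are universally quantified:
\[
  \mv{m}\;(\lambda x.\,g\,(x\vee a))\;a\;b \meq g\,a\wedge g\,(a\vee b)
\]
One solution is $\theta=[\mv{m}\mapsto\lambda h\,x\,y.\;h\,(x\wedge y)\wedge h\,y]$, since the left hand side then becomes
\[
  g\,((a\wedge b)\vee a)\wedge g\,(b\vee a)\equiv g\,a\wedge g\,(a\vee b).
\]
By absorption, the $y$ in $x\wedge y$ could be replaced by any term. So the right hand side is equal to infinitely many $\beta\eta$-normal forms, and we cannot match against them one at a time.

Kudasov~\cite{Kudasov} places such equations in the general setting of $E$-unification for second-order abstract syntax and gives a procedure that searches for solutions. He proposes to split $E$ into rewrite rules and undirected axioms, and leaves the recognition of decidable fragments for future work. We take the basic instance of that split, $E=\beta\eta\cup B$ with $B$ first-order, and ask which theories $B$ allow a decision procedure.

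For unification the answer is that no consistent theory does. For matching the answer depends on the algebra of $B$:
\begin{center}
\begin{tabular}{ll}
\hline
Theory $B$ & Matching modulo $\beta\eta\cup B$\\
\hline
lattices, distributive lattices & decidable at all orders\\
idempotent theories I, CI, AI, ACI, ACUI & undecidable at order five\\
groups, Abelian groups, rings, Boolean algebras & undecidable at order two\\
\hline
\end{tabular}
\end{center}
Here A, C, U and I stand for associativity, commutativity, unit and idempotence of one binary operator. In particular, adding joins to semilattices makes an undecidable problem decidable.

\subsection{Related Work}

Without axioms, second-order unification is undecidable~\cite{Goldfarb}, while matching is decidable at orders two~\cite{HuetLang}, three~\cite{Dowek} and four~\cite{Padovani}. Stirling~\cite{Stirling} published a decidability proof for all orders; nothing here depends on it. Matching modulo $\beta$ alone is undecidable~\cite{LoaderBeta,Dudenhefner}.

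With axioms, Snyder~\cite{Snyder} and Nipkow and Qian~\cite{NipkowQian} give general search procedures. Undecidability is known for particular theories, such as the conditionals of finitary PCF~\cite{LoaderPCF} and a fragment of associative second-order unification~\cite{CernaParsert}. We know of no earlier decision procedure at all orders modulo lattices, and of no classification of theories by the decidability of higher-order matching.

Several of our tools have known sources. The reduction of matching to definability in a finite model is Statman's~\cite{Statman82} (see also~\cite{Salvati}). In the pure calculus it gives no algorithm, as definability is undecidable~\cite{LoaderDef}. We extend the reduction to equational theories and complete it with the interpolation theorem of Baker and Pixley~\cite{BakerPixley}. The resulting saturation resembles the relations of varying arity of Jung and Tiuryn~\cite{JungTiuryn}, with the arity kept bounded. At order two we adapt Goldfarb's encoding of arithmetic~\cite{Goldfarb}. At order five we encode string rewriting in the manner of Loader~\cite{LoaderDef} and Urzyczyn~\cite{Urzyczyn}, and use a separate equation to fix the shape of a solution, as in~\cite{LoaderBeta,Dudenhefner}. In both reductions the additional task is to control solutions that use the operators of $B$. Cube terms come from~\cite{BIMMVW}, and our absorbing sets are the cube term blockers of~\cite{MMM,KS}.

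\subsection{Contribution}

Our main result is the classification in \cref{thm:main}, together with the decision procedure behind it. The paper proceeds as follows:
\begin{itemize}
  \item In \cref{sec:syntax}, we fix the syntax and its models.
  \item In \cref{sec:matching}, we define matching problems and the relevant properties of theories, and state the classification.
  \item In \cref{sec:procedure}, we give the matching procedure and prove it correct.
  \item In \cref{sec:undecidability}, we prove the undecidability results and finish the classification.
  \item In \cref{sec:discussion}, we describe the cases that the classification leaves out.
\end{itemize}

\section{Syntax and Models}
\label{sec:syntax}

\subsection{Terms and Equations}

Types are built from one base type $o$ by $\To$. The \defemph{order} of $o$ is $1$, and the order of $\sigma_1\To\dots\To\sigma_r\To o$ is one more than the largest order of a $\sigma_i$.

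A \defemph{theory} $B$ consists of finitely many operators $(o,\dots,o)\to o$ and a set of first-order identities between \defemph{$B$-terms}, which are built from these operators and variables of type $o$. We write $B\vdash v=w$ for derivability. The theory is \defemph{consistent} if $B\nvdash x=y$. The \defemph{theory of an algebra} consists of all identities that hold in it.

Terms are simply-typed $\lambda$-terms with the operators of $B$. We write $s\equiv t$ for equality modulo $E=\beta\eta\cup B$, which is a second-order equational presentation in the sense of~\cite{FioreHur,Kudasov}.

Every term has a long normal form $\lambda\overline y.\,t$. Here $t$ is a \defemph{body}, that is, a term $w(a_1,\dots,a_m)$ where $w(x_1,\dots,x_m)$ is a $B$-term containing each $x_j$ once. Each $a_j$ is an \defemph{atom}
\[
  h\;(\lambda\overline y_1.\,t_1)\cdots(\lambda\overline y_r.\,t_r):o\qquad(r\ge0),
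\]
whose \defemph{head} $h$ is a variable and whose $t_l$ are bodies. The \defemph{size} of a body counts the occurrences of operators and heads in it.

\subsection{Models}

A non-empty model $L$ of $B$ determines sets $L_o=L$ and $L_{\sigma\To\tau}=L_\tau^{L_\sigma}$. A term $t:\tau$ has a value $\sem t\rho\in L_\tau$ under each valuation $\rho$ of its free variables, and $s\equiv t$ implies $\sem s\rho=\sem t\rho$. An element of $L_\tau$ is \defemph{definable} if it is the value of a closed term.

Even if $B$ is the theory of a non-trivial finite algebra, $\equiv$ is finer than equality of values over any one finite model. For instance, for variables $g$ and $a$ the terms $g^n\,a$ are pairwise inequivalent.

\section{E-matching with First-Order Equations}
\label{sec:matching}

\begin{definition}
A \defemph{unification problem} consists of a context $\Omega$ of free operators, a context $\Gamma$ of universally quantified variables, finitely many typed metavariables, and finitely many constraints $s\meq u:o$ over them. It is a \defemph{matching problem} if no right hand side contains a metavariable. Its \defemph{order} is the largest order of the type of a metavariable.

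Let $c:o$ be a fresh variable. A \defemph{solution} $\theta$ maps each metavariable to a term of the same type, without metavariables and with free variables among $\Omega,c$, so that $\theta s\equiv\theta u$ for all constraints.
\end{definition}

This is the problem of~\cite{Kudasov} for our $E$, in curried notation. A parametrised metavariable of type $[\overline\sigma]\tau$ corresponds to one of type $\overline\sigma\To\tau$. An operator without axioms, binding or not, corresponds to a member of $\Omega$. Metavariables left over in an $E$-unifier can be replaced by terms $\lambda\overline x.\,c$, and conversely $c$ can be read as a leftover metavariable. Constraints of higher type reduce to type $o$ by application to fresh variables.

\subsection{Equality Tests}

\begin{definition}
An \defemph{equality test} for $B$ is a pair of $B$-terms $v(\overline x,y,y')$ and $w(\overline x)$, with $y,y'$ not among $\overline x$, such that
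\[
  B\vdash v(\overline x,y,y)=w(\overline x)
  \qquad\text{and}\qquad
  B\nvdash v(\overline x,y,y')=w(\overline x).
\]
\end{definition}

\begin{example}
\label{ex:tests}
Groups have the test $v=y\,y'^{-1}x$, $w=x$. So do Abelian groups, rings and Boolean algebras, through their group structure.

Lattices have no test, since $v(\overline x,y,y')$ lies between $v(\overline x,y\wedge y',y\wedge y')$ and $v(\overline x,y\vee y',y\vee y')$. The same argument applies to the theory of any lattice with additional monotone operations. ACI and ACUI have no test, since the two sides of each of their identities contain the same variables.
\end{example}

\begin{lemma}
\label{lem:split}
Suppose $B$ has no equality test. If $B\vdash v(\overline x,y,\dots,y)=w(\overline x)$, then $B\vdash v(\overline x,y_1,\dots,y_n)=w(\overline x)$.
\end{lemma}
\begin{proof}
Replace the arguments $y$ one at a time. At step $i$, apply the definition with $y'=y_i$ and with $y_1,\dots,y_{i-1}$ added to $\overline x$.
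\end{proof}

\subsection{Classes of Theories}

We use the following notions from universal algebra.

\begin{definition}
A theory is \defemph{idempotent} if it proves $\con F(x,\dots,x)=x$ for each operator $\con F$. A $B$-term $v(x_1,\dots,x_n)$, $n\ge1$, is called
\begin{enumerate}
  \item a \defemph{near-unanimity term} if $n\ge3$ and $B\vdash v(x,\dots,x,y,x,\dots,x)=x$ for each position of the single $y$;
  \item a \defemph{cube term} if for each $i$ there is $\overline p\in\{x,y\}^n$ with $p_i=y$ and $B\vdash v(\overline p)=x$;
  \item a \defemph{Taylor term} if $B\vdash v(x,\dots,x)=x$ and for each $i$ there are $\overline p,\overline q\in\{x,y\}^n$ with $p_i=x$, $q_i=y$ and $B\vdash v(\overline p)=v(\overline q)$.
\end{enumerate}
\end{definition}

\begin{example}
Lattices have the near-unanimity term $(x_1\wedge x_2)\vee(x_1\wedge x_3)\vee(x_2\wedge x_3)$. This term and $x_1x_2^{-1}x_3$ are cube terms, so every theory that extends lattices or groups has a cube term. An idempotent commutative operator is a Taylor term. In fact, an idempotent theory lacks a Taylor term only if it has a two-element model in which all operators are projections~\cite{Taylor}.
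\end{example}

\begin{lemma}
\label{lem:cube}
In a consistent theory without an equality test, every cube term is a near-unanimity term.
\end{lemma}
\begin{proof}
Take the identity $v(\overline p)=x$ with $p_i=y$. By \cref{lem:split}, the occurrences of $y$ can be made distinct. Then substitute $x$ for all of them except the one at position $i$. Consistency forces $n\ge3$.
\end{proof}

An algorithm also needs effective access to $B$.

\begin{definition}
A theory is \defemph{separable} if for each $N\ge1$ one can compute a finite model $A_N$ and elements $g_0,\dots,g_N$ of it with the following property. For all $B$-terms $v,w$ in $x_0,\dots,x_N$, where $w$ has size at most $N$, the equality $v(\overline g)=w(\overline g)$ in $A_N$ implies $B\vdash v=w$.
\end{definition}

\begin{proposition}
\label{prop:separable}
The theory of any finite algebra and the theory of lattices are separable. In both cases $A_N$ is computable in time elementary in $N$.
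\end{proposition}
\begin{proof}
For a finite algebra $A$, take $A_N=A^{A^{N+1}}$ and let the $g_i$ be the projections.

For lattices, let $S$ be the set of terms in $x_0,\dots,x_N$ of size at most $N$. Let the \emph{trace} of a term $v$ record for which $w\in S$ we have $w\le v$ in the free lattice, and for which we have $v\le w$. The traces of $v$ and $v'$ determine that of $v\wedge v'$. Indeed, $w\le v\wedge v'$ iff $w\le v$ and $w\le v'$. Whitman's rules~\cite{Whitman} decide $v\wedge v'\le w$ by recursion on $w$:
\begin{itemize}
  \item if $w$ is a variable, it holds iff $v\le w$ or $v'\le w$;
  \item if $w=w_1\wedge w_2$, it holds iff $v\wedge v'\le w_i$ for both $i$;
  \item if $w=w_1\vee w_2$, it holds iff $v\le w$, or $v'\le w$, or $v\wedge v'\le w_i$ for some $i$.
\end{itemize}
Joins are dual. So the traces form a finite quotient $A_N$ of the free lattice. We compute it by closure from the traces $g_i$ of the variables, which Whitman's algorithm provides. If $v$ has the same trace as $w\in S$, then $w\le v\le w$.
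\end{proof}

\subsection{The Classification}

\begin{theorem}
\label{thm:main}
Let $B$ be a consistent theory that has a cube term, or is idempotent and has a Taylor term.
\begin{enumerate}
  \item If $B$ has an equality test, matching is undecidable at order two.
  \item If $B$ has neither an equality test nor a near-unanimity term, matching is undecidable at order five.
  \item If $B$ has no equality test, has a near-unanimity term, and is separable, matching is decidable at all orders.
\end{enumerate}
In particular, if such a $B$ is the theory of a finite algebra, matching is decidable exactly when $B$ has a near-unanimity term and no equality test.
\end{theorem}

\section{Matching Procedure}
\label{sec:procedure}

In this section we prove the positive results.

\begin{theorem}
\label{thm:decidable}
Let $B$ be separable and without an equality test.
\begin{enumerate}
  \item If $B$ has a near-unanimity term, matching is decidable.
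  \item In any case, matching is decidable for problems of order at most three whose free operators have order at most two.
\end{enumerate}
\end{theorem}

We first build a finite model that recognises the right hand sides, and then compute its definable elements.

\subsection{Recognising a Term in a Finite Model}

\begin{lemma}
\label{lem:model}
Let $B$ be separable and without an equality test. Let $u$ be a body of size at most $N$ in a context $\Delta$, and let $L$ be the $N$-th direct power of $A_N$. There is a valuation $\rho$ over $L$ such that, for every body $t$ in $\Delta$, $\sem t\rho=\sem u\rho$ implies $t\equiv u$.
\end{lemma}
\begin{proof}
Rename the bound variables of $u$ apart from each other and from $\Delta$. List $u$ and all occurrences of argument bodies inside it, at every depth, as $u_1,\dots,u_n$. Then $n\le N$. Let $\Delta_q$ be $\Delta$ extended by the variables bound above $u_q$, and write
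\[
  u_q=w_q(a_{q,1},\dots,a_{q,m_q}).
\]
Coordinate $q$ of $L$ will recognise $u_q$.

Call two atoms \emph{similar} if they have the same head and their corresponding arguments are $\equiv$-equal. For an atom $b$ in $\Delta_q$, let $\kappa_q(b)$ be the least $j\ge1$ such that $b$ is similar to $a_{q,j}$, or $0$ if there is no such $j$. Put
\[
  e_q=w_q(g_{\kappa_q(a_{q,1})},\dots,g_{\kappa_q(a_{q,m_q})})\in A_N .
\]

We define $\rho(h)$ for every variable $h$ that is in $\Delta$ or bound in $u$, by induction on its type. Given all arguments $\varphi_1,\dots,\varphi_r$ and a coordinate $q\le n$, say that $j$ \emph{fits} if
\[
  a_{q,j}=h\;(\lambda\overline y_1.\,u_{q_1})\cdots(\lambda\overline y_r.\,u_{q_r})
  \quad\text{and}\quad
  \bigl(\varphi_l\;\rho(\overline y_l)\bigr)_{q_l}=e_{q_l}\ \text{ for all }l.
\]
The variables $\overline y_l$ have smaller types than $h$, so their values are already defined. Coordinate $q$ of $\rho(h)\,\varphi_1\cdots\varphi_r$ is $g_j$ for the least $j$ that fits. It is $g_0$ if no $j$ fits or if $q>n$.

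We claim that for each $q\le n$ and each body $t$ in $\Delta_q$,
\begin{equation}
\label{eq:recognise}
  (\sem t\rho)_q=e_q\quad\text{iff}\quad t\equiv u_q .
\end{equation}
We argue by induction on the size of $u_q$. Let $b$ be an atom in $\Delta_q$, and let $a_{q,j}$ have the same head. After renaming bound variables, the arguments of $b$ are $\lambda\overline y_l.\,t_l$, with $t_l$ a body in $\Delta_{q_l}$. Applying the value of such an argument to $\rho(\overline y_l)$ gives $\sem{t_l}\rho$. By the induction hypothesis, $j$ fits exactly when $b$ is similar to $a_{q,j}$. Hence
\[
  (\sem b\rho)_q=g_{\kappa_q(b)} .
\]
In particular $(\sem{u_q}\rho)_q=e_q$, which gives the implication from right to left in~\eqref{eq:recognise}.

Conversely, let $t=v(b_1,\dots,b_m)$ and $(\sem t\rho)_q=e_q$. Separability gives
\[
  B\vdash v(x_{\kappa_q(b_1)},\dots,x_{\kappa_q(b_m)})
        = w_q(x_{\kappa_q(a_{q,1})},\dots,x_{\kappa_q(a_{q,m_q})}).
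\]
The variable $x_0$ does not occur on the right. By \cref{lem:split}, we may replace each of its occurrences on the left by the corresponding atom $b_i$. We also replace $x_j$ by $a_{q,j}$ for $j\ge1$. Similar atoms are $\equiv$-equal, so this yields $t\equiv u_q$.

The lemma is the case $u_q=u$ of~\eqref{eq:recognise}.
\end{proof}

The procedure will compute only $L$, and will try all valuations.

\subsection{Saturation Rules}

Fix a finite model $L$, a near-unanimity term of arity $k+1$, and a type $\tau$. Write $[k]=\{1,\dots,k\}$. A long normal form of type $\tau$ may bind arbitrarily many variables, so its subterms have arbitrarily many valuations. The next lemma lets us consider only $k$ valuations at a time.

\begin{lemma}[Baker and Pixley~\cite{BakerPixley}]
\label{lem:bp}
Let $I$ be finite and let $H\subseteq L^I$ be closed under the near-unanimity term. If $\varphi:I\to L$ agrees with some member of $H$ on each set of at most $k$ points, then $\varphi\in H$.
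\end{lemma}
\begin{proof}
We interpolate $\varphi$ on each $X\subseteq I$ by induction on $|X|$. If $|X|>k$, choose $k+1$ distinct points of $X$. For each of them take an interpolant on the rest of $X$, and apply the near-unanimity term to these. At any point of $X$, at most one of them is wrong.
\end{proof}

Let $T$ be the set of subexpressions of $\tau$. In this subsection all variables have types in $T$. This includes all bound variables of closed long normal forms of type $\tau$.

\begin{definition}
A \defemph{profile} is a set of pairs $(\sigma,\overline h)$ with $\sigma\in T$ and $\overline h\in L_\sigma^k$. A context $\Delta$ with valuations $\overline\rho=(\rho_1,\dots,\rho_k)$ has the profile
\[
  P=\{(\sigma,(\rho_i(x))_{i\in[k]})\mid x:\sigma\in\Delta\},
\]
and we put $\con{Val}(P)=\{(\sem t\rho_i)_{i\in[k]}\mid t\text{ is a body in }\Delta\}\subseteq L^k$.
\end{definition}

There are finitely many profiles, and each arises from some $(\Delta,\overline\rho)$. The set $\con{Val}(P)$ depends only on $P$. Indeed, if $(\Delta',\overline\rho')$ has the same profile, each variable of $\Delta$ can be replaced by a variable of $\Delta'$ with the same type and values, and conversely.

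For a map $\kappa:[k]\to[k]$, let $P^\kappa=\{(\sigma,(h_{\kappa(i)})_{i\in[k]})\mid(\sigma,\overline h)\in P\}$.

\begin{definition}
Let $V$ assign a subset of $L^k$ to each profile, and let $\sigma=\alpha_1\To\dots\To\alpha_n\To o$ be in $T$. A tuple $\overline\varphi\in L_\sigma^k$ is \defemph{$V$-admissible at $P$} if, for all $\kappa:[k]\to[k]$ and all $\overline e_1\in L_{\alpha_1}^k,\dots,\overline e_n\in L_{\alpha_n}^k$,
\[
  (\varphi_{\kappa(i)}\;e_{1,i}\cdots e_{n,i})_{i\in[k]}
  \in V\bigl(P^\kappa\cup\{(\alpha_1,\overline e_1),\dots,(\alpha_n,\overline e_n)\}\bigr).
\]
\end{definition}

\begin{lemma}
\label{lem:admissible}
Let $(\Delta,\overline\rho)$ have profile $P$. A tuple $\overline\varphi$ is $\con{Val}$-admissible at $P$ iff some long normal form $\lambda\overline y.\,t$ in $\Delta$ has value $\varphi_i$ under $\rho_i$ for all $i$.
\end{lemma}
\begin{proof}
Let $I=[k]\times L_{\alpha_1}\times\dots\times L_{\alpha_n}$, and view $\overline\varphi$ as a function $I\to L$. Let $H$ consist of the functions $(i,\overline e)\mapsto\sem t\rho_i[\overline y\mapsto\overline e]$ for bodies $t$ in $\Delta,\overline y$. The required term exists iff $\overline\varphi\in H$.

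A choice of $\kappa,\overline e_1,\dots,\overline e_n$ is the same as a list of $k$ points of $I$. The corresponding $k$ valuations of $\Delta,\overline y$ have exactly the profile displayed in the definition of admissibility. So admissibility says that $\overline\varphi$ agrees with a member of $H$ on any $k$ points. As $H$ is closed under the operators of $B$, \cref{lem:bp} applies.
\end{proof}

\begin{definition}
Let $V^*$ be the least assignment closed under the following rules.
\begin{description}
  \item[(operate)] Each $V(P)$ is closed under the operators of $B$, acting coordinatewise.
  \item[(apply)] If $(\sigma_1\To\dots\To\sigma_r\To o,\ \overline h)\in P$, and $\overline\varphi_l\in L_{\sigma_l}^k$ is $V$-admissible at $P$ for each $l$, then $(h_i\;\varphi_{1,i}\cdots\varphi_{r,i})_{i\in[k]}\in V(P)$.
\end{description}
\end{definition}

The rules are monotone and all sets involved are finite, so $V^*$ is computed by iteration.

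\begin{lemma}
\label{lem:saturation}
We have $V^*=\con{Val}$. Hence $\varphi\in L_\tau$ is definable iff $(\varphi,\dots,\varphi)$ is $V^*$-admissible at the empty profile.
\end{lemma}
\begin{proof}
The assignment $\con{Val}$ is closed under \textbf{(operate)}, and it is closed under \textbf{(apply)} by \cref{lem:admissible}. So $V^*(P)\subseteq\con{Val}(P)$.

For the converse we show, by induction on a body $t$, that $(\sem t\rho_i)_i\in V^*(P)$ whenever $t$ is a body in $\Delta$ and $(\Delta,\overline\rho)$ has profile $P$. An operator at the root is handled by \textbf{(operate)}. For an atom, the induction hypothesis applies to each argument body under all $k$-tuples of valuations. It shows that the values of the arguments are $V^*$-admissible at $P$, so \textbf{(apply)} gives the claim.

The last statement is \cref{lem:admissible} for the empty context.
\end{proof}

\subsection{The Procedure}

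\begin{definition}
\label{def:procedure}
The \defemph{matching procedure} performs the following steps.
\begin{enumerate}
  \item Normalise the right hand sides to bodies, and let $N$ bound their sizes.
  \item Construct the $N$-th direct power $L$ of $A_N$.
  \item For each metavariable $\mv m:\sigma$, compute the definable elements of $L_{\Omega\To o\To\sigma}$ by \cref{lem:saturation}. Here $\Omega$ stands for its list of types.
  \item Try all choices of one definable element $\varphi_{\mv m}$ for each metavariable. Interpret $\mv m$ under a valuation $\rho$ as $\varphi_{\mv m}\;\rho(\Omega)\;\rho(c)$. If some choice satisfies all constraints under all valuations of $\Omega,c,\Gamma$, then \textbf{succeed}. Otherwise \textbf{fail}.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of \cref{thm:decidable}]
Every step terminates. If $\theta$ is a solution, the values of the closed terms $\lambda\Omega\,c.\,\theta\mv m$ pass step~4. Conversely, terms that define a successful choice give a substitution $\theta$ with $\sem{\theta s}\rho=\sem u\rho$ for every constraint and every $\rho$. By \cref{lem:model}, applied to the long normal form of $\theta s$, we get $\theta s\equiv u$. This proves the first part.

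Only step~3 uses the near-unanimity term. In the second part, the closed terms in that step have the form $\lambda\overline z.\,t$ with all of $\overline z$ of order at most two. Then $t$ contains no binder. Its possible values, as functions of $\overline z$, form the least set closed under the operators of $B$ and under application of each $z_i$. This finite set is computable by iteration.
\end{proof}

\begin{corollary}
Matching is decidable modulo lattices, modulo distributive lattices, and modulo the theory of any non-trivial finite lattice with additional monotone operations. In each case it is complete for the class \textsc{Tower} of~\cite{Schmitz}.
\end{corollary}
\begin{proof}
Distributive lattices form the theory of the two-element lattice. So decidability follows in all cases from \cref{ex:tests}, \cref{prop:separable} and \cref{thm:decidable}.

For an explicitly typed input, normalisation takes time bounded by a tower of exponentials of polynomial height. The size of $L$ is elementary in $N$, and passing to the types of the input adds linearly many exponentials. Steps~3 and~4 are elementary in the sizes of the resulting sets.

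For hardness, $\beta\eta$-equality of pure terms is \textsc{Tower}-hard~\cite{Statman79,Nguyen}. It coincides with $\equiv$ on pure terms: $B$ has an infinite model, and the full type hierarchy over an infinite set separates $\beta\eta$-distinct pure terms~\cite{Friedman}.
\end{proof}

\section{Proofs of Undecidability}
\label{sec:undecidability}

\subsection{Order Two}

\begin{theorem}
\label{thm:two}
Let $B$ be any consistent theory, and let $\Omega$ consist of $\con S:o\To o$ and $\con P:o\To o\To o$. Unification of order two is undecidable. If $B$ has an equality test, so is matching of order two.
\end{theorem}

Axioms can create solutions even for constraints that do not mention them. For example, $\mv m\,a\,a\,b\meq b$ and $\mv m\,b\,a\,a\meq b$ have a common solution modulo groups, but none in the pure calculus. We avoid this by giving metavariables only arguments that act injectively.

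Write $F(X)$ for the free model of $B$ on a set $X$. We use two facts. An injection of non-empty sets induces an embedding of free models. By consistency, no free generator lies in the subalgebra generated by the others.

Let $G_0$ be a non-empty set of variables, and define sets of formal expressions
\[
  G_{n+1}=G_0\uplus\{\con S(e)\mid e\in F(G_n)\}\uplus\{\con P(e,e')\mid e,e'\in F(G_n)\}.
\]
They form an increasing chain with union $G$. The algebra $\mathcal F=F(G)$ interprets $\con S$ and $\con P$ as injections with disjoint ranges. Each element is of exactly one \emph{kind}: a variable, an $\con S$-element, a $\con P$-element, or a non-generator. Passing from an $\con S$- or $\con P$-element to an argument lowers the least $n$ for which the element lies in $F(G_n)$. So this can be repeated only finitely often.

By recursion on $n$, each map $G_0\to\mathcal F$ extends to an endomorphism that commutes with $\con S$ and $\con P$. Call it \emph{basic} if it sends one variable $z$ to $\con S(z)$ or to some $\con P(e,z)$, and fixes the other variables.

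\begin{lemma}
\label{lem:basic}
A basic endomorphism $\varepsilon$ is injective and preserves the kind of every element that is not a variable. The same holds for composites of basic endomorphisms.
\end{lemma}
\begin{proof}
The map $\varepsilon$ sends $G$ into $G\setminus\{z\}$, so $z$ is not in its image. It is injective on $G_0$. Suppose it is injective on $G_n$, and hence on $F(G_n)$. On $G_{n+1}$, the only possible collision is then between $z$ and an $\con S$- or $\con P$-element. Comparing last arguments, such a collision would put $z$ in the image. So $\varepsilon$ is injective on $G$, and hence on $\mathcal F$.

It clearly preserves $\con S$-elements and $\con P$-elements. If $\varepsilon(e)$ is a generator, then it belongs to $\varepsilon(G)$, since it lies in the subalgebra generated by $\varepsilon(G)$. Injectivity gives $e\in G$. Both properties pass to composites.
\end{proof}

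\begin{proof}[Proof of \cref{thm:two}]
Solvability in $\mathbb N$ of systems of equations $x=1$, $x+y=z$ and $x\cdot y=z$ is undecidable~\cite{Matiyasevich}. Let $a,b,d$ be universally quantified. For each unknown $x$ we take a metavariable $\mv x:o\To o$, and for each product a fresh ternary metavariable $\mv g$. The constraints are:
\begin{align*}
  \text{each unknown }x:&&\mv x[\con S(a)]&\meq\con S(\mv x[a])\\
  x=1:&&\mv x[a]&\meq\con S(a)\\
  x+y=z:&&\mv x[\mv y[a]]&\meq\mv z[a]\\
  x\cdot y=z:&&\con P\bigl(\con P(a,b),\,\mv g[\mv x[a],\con S(b),d]\bigr)&\meq\mv g\bigl[a,b,\con P(\con P(\mv z[a],\mv y[b]),d)\bigr]
\end{align*}
Write $[e_0,\dots,e_{n-1}\mid e]$ for $\con P(e_0,\dots\con P(e_{n-1},e)\dots)$. In a product constraint, put $u_i=\con P(\con S^{xi}(a),\con S^i(b))$. A numerical solution gives a solution that uses no axiom of $B$: take $\mv x[a]=\con S^x(a)$ and $\mv g[a,b,d]=[u_0,\dots,u_{y-1}\mid d]$.

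Conversely, take any solution. Its long normal forms have first-order bodies, which we evaluate in $\mathcal F$, with all variables of type $o$ (including $c$) in $G_0$.

Write the value of $\mv x[a]$ as $\con S^x(e)$, where $e$ is not an $\con S$-element. The first constraint gives $\varepsilon(e)=\con S(e)$ for $\varepsilon=[a\mapsto\con S(a)]$. By \cref{lem:basic}, $e$ is a variable, and so $e=a$. This assigns a number to each unknown, and the equations $x=1$ and $x+y=z$ follow.

For a product, write the value of $\mv g[a,b,d]$ as $[e_0,\dots,e_{n-1}\mid e]$, where $e$ is not a $\con P$-element. Put
\[
  u=\con P(\con S^z(a),\con S^y(b)),\qquad
  \varepsilon_1=[a\mapsto\con S^x(a),\,b\mapsto\con S(b)],\qquad
  \varepsilon_2=[d\mapsto\con P(u,d)].
\]
\Cref{lem:basic} applies to both maps. The constraint says that
\[
  [u_0,\varepsilon_1e_0,\dots,\varepsilon_1e_{n-1}\mid\varepsilon_1e]
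  =[\varepsilon_2e_0,\dots,\varepsilon_2e_{n-1}\mid\varepsilon_2e].
\]
So $\varepsilon_2e$ is a $\con P$-element, which forces $e=d$. Numbering entries from $0$, entry $n$ on the right is therefore $u$. Entry $0$ on the left is $u_0$. If entry $i<n$ is $u_i$, then $\varepsilon_2e_i=u_i=\varepsilon_2u_i$. Hence $e_i=u_i$, and entry $i+1$ is $\varepsilon_1u_i=u_{i+1}$. Thus $u=u_n$, which means $y=n$ and $z=xn$.

Finally, let $(v,w)$ be an equality test. Replace each constraint $l\meq r$ by
\[
  v(\overline x,\con S(l),\con S(r))\meq w(\overline x),
\]
with fresh universally quantified $\overline x$. A solution of the old constraint solves the new one. If $l$ and $r$ take different values in $\mathcal F$, then $\overline x,\con S(l),\con S(r)$ are distinct free generators, and the new constraint fails. So the argument above applies unchanged.
\end{proof}

With \cref{prop:separable,thm:decidable}, this settles the low orders for all finite algebras.

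\begin{corollary}
Let $B$ be the theory of a finite algebra with at least two elements, and allow only free operators of order at most two. Matching of order two is decidable iff $B$ has no equality test. The same holds for order at most three.
\end{corollary}

\subsection{Order Five}

\begin{definition}
Let $D$ be a model of $B$ and $\varnothing\ne C\subsetneq D$. An argument position of a $B$-term is \defemph{absorbing} if the value of the term lies in $C$ whenever that argument does. The set $C$ is \defemph{absorbing} if every operator has an absorbing position.
\end{definition}

If $C$ is absorbing, then every $B$-term has an absorbing position, by induction on the term.

\begin{theorem}
\label{thm:five}
Let $x\sqcap y$ be a $B$-term with $B\vdash x\sqcap x=x$. Matching of order five, with empty $\Omega$, is undecidable in each of these cases:
\begin{enumerate}
  \item some model of $B$ has an absorbing set for which both positions of $\sqcap$ are absorbing;
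  \item $B$ is ACUI and $\sqcap$ is its binary operator.
\end{enumerate}
\end{theorem}

The first case covers I, CI, AI and ACI: take $D=(\{0,1\},\wedge)$ and $C=\{0\}$.

We reduce from the following problem. We are given a finite alphabet $\Sigma$ with letters $\con{start}$, $\Box$ and $\con{halt}$, and a finite set $R$ of rules $ab\to a'b'$. Can the infinite word $\con{start}\,\Box\,\Box\cdots$ be rewritten to a word containing $\con{halt}$? This is undecidable, because such rules simulate a Turing machine on a blank one-way tape when the state is stored in the scanned cell.

Let $K=\Sigma\uplus\{<,=,>\}$, which we identify with $\{1,\dots,k\}$. Let $Q$ be the type of $k$-ary functions on $o$, and let $\pi_a:Q$ be the projection for $a\in K$. Variables of type $Q$ are called \emph{tokens}. We also use the \emph{commands}, which are variables
\begin{gather*}
  \con{acc}:Q\To Q\To o,\qquad
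  \con{new}:Q\To(Q\To o)\To o,\\
  \con{step}_r:Q\To Q\To Q\To(Q\To o)\To o\quad(r\in R).
\end{gather*}
A \defemph{chain} is a body generated as follows, where the $z$'s are tokens, $\eta$-expanded when they are arguments:
\[
  t::=\con{acc}\;z_1\,z_2\ \mid\ \con{new}\;z_1\,(\lambda z.\,t)\ \mid\ \con{step}_r\;z_1\,z_2\,z_3\,(\lambda z.\,t)
\]

Applying a projection performs a case distinction. So there are $\lambda$-terms, one for each command, that behave as follows on projections and a continuation $\varphi:Q\To o$. Here $\con{ok},\con{bad}:o$ are variables, and $e$ ranges over $\Sigma$.
\begin{center}
\begin{tabular}{lll}
\hline
Command & Indices of the projections & Result\\
\hline
$\con{acc}$ & $(e,<)$, $(e,>)$, $(\con{halt},=)$ & $\con{ok}$\\
$\con{new}$ & $<$ or $=$ & $\varphi\,\pi_<$\\
            & $>$ & $\varphi\,\pi_=\sqcap\varphi\,\pi_>$\\
$\con{step}_{ab\to a'b'}$ & $(e,<,<)$, $(e,>,>)$ & $\varphi\,\pi_e$\\
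            & $(a,=,<)$ & $\varphi\,\pi_{a'}$\\
            & $(b,>,=)$ & $\varphi\,\pi_{b'}$\\
any & all other indices & $\con{bad}$\\
\hline
\end{tabular}
\end{center}
Call this list of terms $\con{Run}$. A \emph{row} assigns an element of $K$ to each free token of a chain. After substituting $\con{Run}$ and the corresponding projections, the chain reduces to a $\sqcap$-combination of $\con{ok}$ and $\con{bad}$. It \defemph{succeeds} on the row if $\con{bad}$ does not occur.

\begin{lemma}
\label{lem:chains}
A word containing $\con{halt}$ is reachable iff some chain over two free tokens succeeds on both rows $(\con{start},=)$ and $(\Box,>)$.
\end{lemma}
\begin{proof}
We label each token either by an infinite word $w$ or by a position $i\ge1$. A labelling determines a row $\alpha_j$ for each $j\ge1$. A word token has value $w_j$ in it. A position token has value $<$, $=$ or $>$, according as $j<i$, $j=i$ or $j>i$. Label the two free tokens by the initial word and by position $1$. The rows $\alpha_j$ are then exactly the two rows in the statement.

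Suppose a chain succeeds on all $\alpha_j$, and all words in the labelling are reachable. By the table, each argument of the first command has a label of the appropriate sort.
\begin{itemize}
  \item Let the command be $\con{new}$, applied to position $i$. Label the bound token by $i+1$. The continuation succeeds on all the extended rows.
  \item Let it be $\con{step}_{ab\to a'b'}$, applied to $w,i,i'$. Row $\alpha_i$ forces $w_i=a$ and $i<i'$. Row $\alpha_{i+1}$ then forces $i'=i+1$ and $w_{i+1}=b$. Label the bound token by $w$ rewritten at $i,i+1$. This word is reachable, and the continuation succeeds on all the extended rows.
  \item Let it be $\con{acc}$, applied to $w,i$. Row $\alpha_i$ forces $w_i=\con{halt}$.
\end{itemize}
By induction on the chain, a word containing $\con{halt}$ is reachable.

Conversely, take a derivation that stays within the first $n$ cells. Begin the chain with $n-1$ commands $\con{new}$, each applied to the latest position. Once positions $1,\dots,i$ exist, evaluation has reached exactly the rows $\alpha_1,\dots,\alpha_{i+1}$. Indeed, all $\alpha_j$ with $j>i$ coincide, and the next $\con{new}$ splits this row into the extended rows $\alpha_{i+1}$ and $\alpha_{i+2}$. Continue with one $\con{step}$ for each rewrite. End with $\con{acc}$, applied to the last word and the position of $\con{halt}$. No row produces $\con{bad}$.
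\end{proof}

A solution that is not a chain could apply the tokens itself and so distinguish the rows. We exclude this with a constraint that inspects every command. Idempotence keeps its right hand side fixed.

Take further variables $g:Q$, $e:o\To o$ and $d_1,\dots,d_k:o$. For $s:Q$ write $\con{chk}(s)=e\,(s\,d_1\cdots d_k)$. Define two more lists of terms, with $\sqcap$ bracketed to the right:
\begin{center}
\begin{tabular}{lll}
\hline
Command & $\con{Shape}$ & $\con{End}$\\
\hline
$\con{acc}$ & $\lambda s_1s_2.\ \con{chk}(s_1)\sqcap\con{chk}(s_2)$ & $\lambda s_1s_2.\ \con{ok}$\\
$\con{new}$ & $\lambda s\,\varphi.\ \con{chk}(s)\sqcap\varphi\,g$ & $\lambda s\,\varphi.\ \varphi\,g$\\
$\con{step}_r$ & $\lambda s_1s_2s_3\,\varphi.\ \con{chk}(s_1)\sqcap\con{chk}(s_2)\sqcap\con{chk}(s_3)\sqcap\varphi\,g$ & $\lambda s_1s_2s_3\,\varphi.\ \varphi\,g$\\
\hline
\end{tabular}
\end{center}
The matching problem has one metavariable $\mv m$, which takes the commands and two tokens. Its type has order five. The variables $\con{ok},\con{bad},g,e,\overline d$ are universally quantified.
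\begin{align}
  \mv m\;\con{Run}\;\pi_{\con{start}}\;\pi_=&\meq\con{ok}
  \qquad\qquad
  \mv m\;\con{Run}\;\pi_\Box\;\pi_>\meq\con{ok}\label{eq:run}\\
  \mv m\;\con{Shape}\;g\;g&\meq\con{chk}(g)\label{eq:shape}\\
  \mv m\;\con{End}\;g\;g&\meq\con{ok}\label{eq:end}
\end{align}

\begin{proof}[Proof of \cref{thm:five}]
A chain as in \cref{lem:chains}, abstracted over the commands and its two tokens, solves all the constraints by idempotence. It remains to extract such a chain from an arbitrary solution $M$ in long normal form.

\textbf{Case 1.} Let $C\subsetneq D$ be the absorbing set. Choose an absorbing position for each operator of $B$. Let $M^\circ$ result from $M$ by replacing each operator application by its argument at that position. It is a long normal form without operators.

Let $J=\{\top,*,1,\dots,k\}$. In the \emph{set interpretation}, $o$ denotes the power set of $J$, the occurrences of $\sqcap$ in $\con{Run}$ and $\con{Shape}$ denote intersection, and
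\begin{gather*}
  \con{ok}=\{\top\},\qquad\con{bad}=c=\varnothing,\qquad d_i=\{i\},\\
  e(U)=\begin{cases}\{\top\}&\text{if }*\in U,\\ \varnothing&\text{otherwise,}\end{cases}
  \qquad
  g(U_1,\dots,U_k)=\begin{cases}\{*\}&\text{if }i\in U_i\text{ for all }i,\\ \varnothing&\text{otherwise.}\end{cases}
\end{gather*}

We compare this with the model $D^J$ of $B$. For $p\in D^J$ let $|p|=\{j\mid p_j\notin C\}$. For each $U\subseteq J$ choose $\chi(U)\in D^J$ with $|\chi(U)|=U$. Interpret the variables in $D^J$ by transport: $\con{ok}$ is $\chi(\{\top\})$, $e$ is $p\mapsto\chi(e(|p|))$, and similarly for the others.

Relate $p\in D^J$ to $U\subseteq J$ when $|p|\subseteq U$, and extend this to a logical relation at all types. The two interpretations of each variable are related, since $e$ and $g$ are monotone. Each operator is related to the projection onto its chosen position. The term $\sqcap$ is related to intersection, since both of its positions are absorbing. By the fundamental lemma of logical relations, the value in $D^J$ of each left hand side with $M$ is related to its set value with $M^\circ$. All right hand sides have value $\chi(\{\top\})$. So, with $M^\circ$, the set values of the left hand sides of~\eqref{eq:run} and~\eqref{eq:shape} contain $\top$.

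Consider~\eqref{eq:shape}, in which all tokens have value $g$. An atom headed by a command has a value contained in $\{\top\}$, and an atom headed by a token has a value contained in $\{*\}$. So the body of $M^\circ$ is headed by a command. The value of its continuation body, if it has one, again contains $\top$.

Let $\lambda y_1\dots y_k.\,t$ be an argument of type $Q$ of this command. With $y_i=\{i\}$, the value of $t$ contains $*$. Hence $t=z\;t_1\cdots t_k$ for a token $z$, and the value of $t_i$ contains $i$. Then $t_i$ is a variable of type $o$. The only such variables in scope are $c$ and $\overline y$, so $t_i=y_i$. Thus the argument is an $\eta$-expanded token.

By induction, the body of $M^\circ$ is a chain. Its set values in~\eqref{eq:run} contain $\top$, so it succeeds on both rows.

\textbf{Case 2.} A body is now a finite, possibly empty, sum of atoms. We interpret $o$ by finite sets of formal expressions, $\sqcap$ by union, and the unit by $\varnothing$. The expressions are generated from the symbols $c,\con{ok},\con{bad},d_i$ by forming $e(U)$ and $g(U_1,\dots,U_k)$ from finite sets. Each of the variables $c,\con{ok},\con{bad},d_i,e,g$ returns the corresponding singleton.

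In~\eqref{eq:shape}, an atom headed by a command contributes at least one expression $e(\dots)$. An atom headed by a token contributes an expression $g(\dots)$, and a variable of type $o$ contributes its symbol. The value of the body of $M$ is contained in that of $\con{chk}(g)$. So all its summands are headed by commands, and the same containment holds for their continuation bodies. Moreover, each of their arguments $s:Q$ satisfies $s\,\overline d=\{g(\{d_1\},\dots,\{d_k\})\}$. By the same inspection of heads, $s$ is equivalent to $\lambda\overline y.\,z_1\overline y\sqcap\dots\sqcap z_n\overline y$ for some tokens $z_i$ and $n\ge1$. These statements hold recursively in all continuation bodies.

By~\eqref{eq:end}, some sequence of summands through successive continuations ends in $\con{acc}$, since otherwise the value would be empty. Keep this sequence and one summand in each of its arguments of type $Q$, and delete all other summands. The result is a chain. The constraints~\eqref{eq:run} do not involve $e$ or $g$, so all terms in them are monotone for inclusion. Deleting summands therefore cannot introduce $\con{bad}$, and the chain succeeds on both rows.
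\end{proof}

\subsection{Absorbing Sets}

The last ingredient is due to Markovi\'c, Mar\'oti and McKenzie~\cite{MMM} for finite algebras, and to Kearnes and Szendrei~\cite{KS} in general. We include a proof for convenience.

\begin{lemma}
\label{lem:blocker}
If $B$ is consistent, idempotent and has no cube term, then $D=F(\{x,y\})$ has an absorbing set.
\end{lemma}
\begin{proof}
For $U\subseteq D$, let $S_n(U)$ be the subalgebra of $D^n$ generated by the tuples with an entry in $U$. It is invariant under permuting coordinates. Write $x^n$ for the constant tuple, and call $U$ \emph{small} if $x^n\notin S_n(U)$ for all $n\ge1$.

By idempotence, a product of sets generates the product of the subalgebras they generate. So $S_n(\{y\})$ is generated by the tuples in $\{x,y\}^n$ that contain $y$. A term producing $x^n$ from them would be a cube term. Hence $\{y\}$ is small. By Zorn's lemma it extends to a maximal small set $C$, and $x\notin C$.

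We claim that if $p\notin C$ and $(p,\overline q)\in S_{1+m}(C)$, then $(x^n,\overline q)\in S_{n+m}(C)$ for some $n\ge1$. By maximality, choose $n$ with $x^n\in S_n(C\cup\{p\})$. The set
\[
  \{\overline r\in D^n\mid(\overline r,\overline q)\in S_{n+m}(C)\}
\]
is a subalgebra, by idempotence. It contains all tuples with an entry in $C$. It also contains all tuples with an entry $p$: pad the generators that produce $(p,\overline q)$ with constant coordinates, and use idempotence. So it contains $x^n$, which proves the claim.

Suppose an $m$-ary operator $\con F$ has no absorbing position. For each $i$, choose a list of arguments with its $i$-th entry in $C$ and with value $p_i\notin C$. Take these lists as the rows of a matrix. Each column has an entry in $C$, so $(p_1,\dots,p_m)\in S_m(C)$. Applying the claim $m$ times puts a constant tuple $x^n$ in $S_n(C)$, a contradiction.
\end{proof}

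We can now assemble the classification.

\begin{proof}[Proof of \cref{thm:main}]
The first part follows from \cref{thm:two}, and the third from \cref{thm:decidable}.

In the second part, $B$ has no cube term by \cref{lem:cube}. So $B$ is idempotent and has a Taylor term $v$. Take the absorbing set of \cref{lem:blocker} and an absorbing position $i$ of $v$. Let $v(\overline p)=v(\overline q)$ be the Taylor identity with $p_i=x$ and $q_i=y$, and define $x\sqcap y=v(\overline p)$. The left side of the identity shows that the position of $x$ is absorbing, and the right side shows the same for $y$. So \cref{thm:five} applies.

The statement about finite algebras follows with \cref{prop:separable}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The classification does not cover all theories. It leaves out those without a Taylor term, such as the empty theory and AC, and non-idempotent theories without a cube term. \Cref{thm:two,thm:five} settle some of these, including I, AI and ACUI. In the second case of \cref{thm:main}, we have not determined what happens at order four.

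Decidability is not preserved by disjoint unions of theories. Two independent lattice structures $(\wedge,\vee)$ and $(\wedge',\vee')$ have the equality test
\[
  v=\bigl((x\vee y)\wedge'(x\vee y')\bigr)\wedge x,\qquad w=x.
\]
To see that $v=w$ fails in general, take the subsets of $\{1,2,3\}$ and obtain the second structure by exchanging $\varnothing$ and $\{1\}$. At $x=\{1\}$, $y=\{2\}$, $y'=\{3\}$ we get $v=\varnothing$. So matching is decidable at all orders for each component, but undecidable at order two for their union.

\Cref{thm:two} needs the axioms to be first-order. Consider second-order abstract syntax with only the Boolean operators, $\con S$ and $\con P$, and add to Boolean algebra the second-order axiom
\[
  \mv m[x]\equiv(x\wedge\mv m[1])\vee(\neg x\wedge\mv m[0]).
\]
Every term without metavariables is then a Boolean combination of its variables and the six terms $\con S(i)$, $\con P(i,j)$ with $i,j\in\{0,1\}$. Equality can be checked in the two-element models, and unification becomes a finite search.

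\section{Conclusion and Future Work}

We have shown that no consistent first-order theory makes second-order unification with free operators decidable, while matching can be decidable at every order. For theories of finite algebras that have a cube term, or are idempotent with a Taylor term, two conditions determine when this happens. The absence of equality tests lets a finite model recognise the right hand side. A near-unanimity term makes the definable elements of that model computable.

A natural next step is to remove the idempotence assumption from the Taylor case. Another is to extend \cref{lem:model} to axioms that involve binders, such as those for quantifiers or fixed points over a lattice. The saturation rules use the axioms only through the near-unanimity term, so such an extension could lead to further decidable fragments of $E$-unification for second-order abstract syntax.

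\end{document}
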